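# A Uniform Bound on the Number of Impulses and Thrust Arcs in Minimum-Fuel Keplerian Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-time minimum-fuel problem in an inverse-square field is studied with arbitrary vector measures as controls. We prove that every collision-free local minimizer consists of at most $C(1+\omega T)$ impulses, coasts, and real-analytic thrust arcs. Here, $T$ is the duration, $\omega$ is the largest value along the transfer of the ratio of speed to radius and of the circular angular rate, and $C$ is an absolute constant, which is not computed. In particular, optimal impulses never accumulate, and optimal measures have no singular continuous part. No genericity or strengthened Legendre condition is assumed. Linear growth in $\omega T$ is attained by global minimizers.

**Key Words.** Optimal impulsive control, number of impulses, Kepler problem, primer vector, second-order conditions, singular arcs.

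## 1. Introduction

The subject of this article is the minimum-fuel problem of space navigation:

$$\text{(P)}\quad \min\ \|dw\|=\int_{[0,T]}|dw|,$$

$$\text{s.t.}\quad \dot r=v,\qquad dv=g(r)\,dt+dw,\qquad g(r)=-\gamma r/|r|^3. \tag{1}$$

Here, $\gamma>0$, $r(t)\in\mathbb R^3\setminus\{0\}$, and $dw$ is a vector Borel measure on $[0,T]$. The time $T$ and the states $(r(0),v(0^-))$, $(r(T),v(T^+))$ are prescribed. The atoms of $dw$ are the impulses. Everything below holds also for the planar problem.

**Definition 1.1.** An admissible process is a local minimizer if it minimizes the cost among the admissible processes whose measures are sufficiently close to $dw$ in total variation.

Problem (P) belongs to the class treated by Arutyunov, Dykhta, and Pereira in Ref. 1. To see this, add the cost as a state variable and let the measure take values in the cone $\{(w_0,w):|w|\le w_0\}$. The impulsive vector fields are constant, so they commute. The second-order theory of Ref. 1 needs no normality assumption, but it rests on a hypothesis about the unknown solution, labeled (H5) there: the optimal measure has finitely many atoms and no singular continuous part. We reverse this order of reasoning. For problem (P), we use a second-order condition to prove (H5), together with a uniform bound on the number of atoms.

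The question is an old one. Lawden (Ref. 2) found the first-order conditions, and Neustadt (Ref. 3) placed them in the setting of measures. Edelbaum (Ref. 4) then asked how many impulses an optimal transfer has. For linear dynamics, some optimal control has no more impulses than there are state variables (Ref. 5). Many time-free and linearized problems are solved in Ref. 6. For the nonlinear fixed-time problem, Taheri and Junkins (Ref. 7) describe Edelbaum's question as lacking a rigorous answer, and they compute extremals with up to eleven impulses. Later work constructs families of transfers of equal cost (Ref. 8) or optimizes over finite sequences of impulses and coasts (Ref. 9). We know of no earlier proof that an arbitrary minimizer of (P) has finitely many impulses, and of no bound on their number.

The difficulty comes from the singular arcs, on which the thrust is distributed continuously. Robbins (Ref. 10) showed that the thrust on an optimal singular arc cannot have an outward radial component. When the thrust is bounded, singular arcs cause chattering (Refs. 11, 12), which rules out a general bound on the number of switchings (Ref. 13). Moreover, the generalized Legendre coefficient vanishes when the thrust is horizontal. The constraint $|p|\le1$ on the primer vector then resembles a state constraint of order three or more, and contact times with such constraints can accumulate (Ref. 14). A uniform bound has to cover these degenerate points and all processes passing near them.

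Our proof uses a change of variables in the spirit of Goh (Ref. 15) and Ref. 1. It also borrows two ideas from bang-bang theory: too many switchings produce a negative direction of the second variation (Ref. 16), and a Noetherian chain of derivatives limits oscillation (Ref. 17). The main work is to make these arguments uniform as the Legendre coefficient tends to zero.

Section 2 contains the optimality conditions and the theorem. Section 3 contains the proof. The examples in Section 4 show that the order of the bound is sharp and that the theorem fails for the linearized problem.

## 2. Structure of Optimal Measures

Fix a local minimizer and put $\mu=|dw|$. The endpoint map $\mathcal E:dw\mapsto(r(T),v(T^+))$ is smooth near the given measure.

**2.1. Local Maximum Principle.** The first proposition is classical (Refs. 2, 3).

**Proposition 2.1.** There is a function $p$, called a primer vector, such that

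$$\ddot p=g'(r)p,\qquad |p|\le1\ \text{ on }[0,T],\qquad dw=p\,d\mu. \tag{2}$$

**Proof.** If $\ddot p=g'(r)p$, then the variations of (1) satisfy

$$d(\langle p,\delta v\rangle-\langle\dot p,\delta r\rangle)=\langle p,d\delta w\rangle .$$

Hence, the compositions of $\mathcal E'$ with covectors are exactly the functionals $\int\langle p,d\delta w\rangle$, and $\mathcal E'$ is onto. By the Lyusternik theorem and convexity, $dw$ minimizes the norm on $dw+\ker\mathcal E'$. The Hahn–Banach theorem gives a functional of norm at most one that vanishes on $\ker\mathcal E'$ and equals $\|dw\|$ at $dw$. This is (2). □

We fix such a $p$ and write $q=\dot p$.

**2.2. Second-Order Condition.** Let $I\subset(0,T)$ be an open interval, and let $\theta$ be a continuous function with compact support in $I$. Consider the solution of

$$\dot r=v,\qquad dv=g(r)\,dt+(1+\epsilon\theta)p\,d\mu,\qquad \ddot p=g'(r)p \tag{3}$$

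that agrees with the given one to the left of $\operatorname{supp}\theta$. From now on, $\delta$ denotes the derivative in $\epsilon$ at zero.

**Proposition 2.2.** Assume that no nonzero solution of the linear equation in (2) vanishes on $I\cap\operatorname{supp}\mu$. If $\delta r$ and $\delta p$ vanish to the right of $\operatorname{supp}\theta$, then

$$\int\theta\,\langle p,\delta p\rangle\,d\mu\le0. \tag{4}$$

**Proof.** Restrict (P) to the controls $(p+\eta)d\mu$, with $\eta\in L_\infty(I,\mu)$ small. The cost is smooth in $\eta$, and the endpoint map is a submersion by assumption. If $\tilde r$ is the perturbed trajectory, the Lagrangian is, up to a constant,

$$\int\big(|p+\eta|-\langle p,p+\eta\rangle\big)d\mu-\int\langle p,g(\tilde r)-g(r)-g'(r)(\tilde r-r)\rangle\,dt .$$

Its Hessian is nonnegative on the kernel of the linearized constraint. That kernel contains $\eta=\theta p+\delta p$, whose trajectory variation is $\delta r$. Thus,

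$$\int\big(|\delta p|^2-\langle p,\delta p\rangle^2\big)d\mu\ \ge\ \int\langle p,g''(r)[\delta r,\delta r]\rangle\,dt .$$

Since $g$ is a gradient, the right-hand side equals

$$\int\langle\delta r,\delta\ddot p-g'(r)\delta p\rangle\,dt=\int\langle\delta p,\eta\rangle\,d\mu=\int\big(\theta\langle p,\delta p\rangle+|\delta p|^2\big)d\mu .$$

This gives (4). □

**2.3. Main Result.** Put

$$\omega=\sup_{0<t<T}\max\Big\{|v|/|r|,\ \sqrt{\gamma/|r|^3}\Big\}.$$

The product $\omega T$ is dimensionless. On a circular orbit, it is $2\pi$ times the number of revolutions.

**Theorem 2.1.** There is an absolute constant $C$ with the following property. For every local minimizer of (P), there are times $0=t_0<\dots<t_N=T$, with

$$N\le C(1+\omega T),$$

such that each open interval $(t_{i-1},t_i)$ is of one of two kinds:

(a) a coast, on which $dw=0$;

(b) a thrust arc, on which $|p|=1$, $\langle r,p\rangle<0$, and $dw=a(t)p(t)\,dt$, with $a\ge0$ and with $a,p,r$ real analytic.

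In particular, $dw$ has at most $N+1$ atoms and no singular continuous part.

**Remark 2.1.** The osculating orbits may be elliptic, parabolic, or hyperbolic. The theorem also covers free final time and arbitrary endpoint constraints, because a minimizer of such a problem solves (P) for its own endpoints and duration.

**Remark 2.2.** The theorem does not assert that thrust arcs are absent. Its proof is by contradiction and gives no numerical value of $C$.

## 3. Proof of Theorem 2.1

The proof has six steps.

### Step 1. Localization and Transformation

Call the restriction of a local minimizer and its primer to an open interval $I$ a *normalized arc* if, with $\rho=|r|$,

$$|v|\le\rho\ \text{ and }\ \gamma\le\rho^3\ \text{ on }I,\qquad \rho=1\ \text{ at some point of }I .$$

For any $\varepsilon>0$, a local minimizer can be cut into $\lceil\omega T/\varepsilon\rceil$ pieces, each of which becomes a normalized arc with $|I|\le\varepsilon$ after a change of the units of time and length. It is therefore enough to obtain an absolute bound for all sufficiently short normalized arcs.

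To this end, we consider an arbitrary sequence of normalized arcs with $|I|\to0$, and we suppress its index. The symbols $O,\lesssim,\asymp,o$ refer to this sequence and are uniform in time. Assertions are made for large indices, and we pass to subsequences freely. Thus, $\rho=1+o(1)$, $v=O(1)$, and $0<\gamma\le1$.

Put $\sigma=\langle r,p\rangle$ and $\varphi=(|p|^2-1)/(2\gamma)\le0$. The *contact set* $Z=\{t\in I:\varphi(t)=0\}$ contains $I\cap\operatorname{supp}\mu$. We may assume that it is nonempty. A *gap* is a component of $I\setminus Z$ with both endpoints in $I$. On $Z$, we have $\dot\varphi=0$ and

$$0\ge\ddot\varphi=|q|^2/\gamma+3\sigma^2\rho^{-5}-\rho^{-3}.$$

Since $\dot q=O(\gamma)$, it follows that, on all of $I$,

$$|q|^2/\gamma=O(1),\qquad \sigma^2\le\tfrac13+o(1),\qquad \varphi,\dot\varphi=o(1). \tag{5}$$

With $\beta=\langle p,v\rangle$, introduce

$$\begin{aligned}
&m=\langle r,q\rangle,\qquad \nu=m+\beta,\qquad x=\rho^2-\sigma^2,\qquad H=\langle q,v\rangle+\gamma\sigma\rho^{-3},\\
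&y=\langle r,v\rangle+\sigma(m-\beta),\qquad \alpha=x^{-3/2}-|q|^2/\gamma,\qquad \varphi_1=\langle p,q\rangle/\gamma,\\
&j=|v|^2-\beta^2+m^2+2H\sigma+2\gamma\rho^{-1}-3\gamma x^{-1/2}.
\end{aligned}$$

Write $\zeta=(H,j,y,\alpha,\varphi,\varphi_1)$ and $z=(\gamma,x,m,\sigma,\nu,\zeta)$. By (5), $z$ stays in a fixed compact box on which $x\ge1/2$. On this box, let $\rho=(x+\sigma^2)^{1/2}$ and $\Delta_i=x^{-i/2}-\rho^{-i}$. Each $\Delta_i$ is $\sigma^2$ times an analytic function.

Direct differentiation along a coast gives a closed system $\dot z=F(z)$:

$$\begin{aligned}
&F\gamma=FH=0,\qquad F\sigma=\nu,\qquad F\nu=2H-\gamma\sigma\rho^{-3},\\
&Fx=2y-4m\sigma,\qquad Fm=H+\gamma\sigma\rho^{-3},\\
&Fj=4mH+\gamma y(3x^{-3/2}-4\rho^{-3})-6\gamma m\sigma\Delta_3,\\
&Fy=j-2H\sigma+3\gamma x\Delta_3,\\
&F\alpha=-3x^{-5/2}y+6m\sigma\Delta_5+2\gamma\varphi_1\rho^{-3},\\
&F\varphi=\varphi_1,\qquad F\varphi_1=\Delta_3+3\sigma^2\rho^{-5}-\alpha-2\gamma\varphi\rho^{-3}.
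\end{aligned}\tag{6}$$

The thrust field $G=\langle p,\partial_v\rangle$ acts on four variables only:

$$G\nu=1+2\gamma\varphi,\quad GH=\gamma\varphi_1,\quad Gy=-2\gamma\sigma\varphi,\quad Gj=2\gamma\sigma\varphi_1-4\gamma\beta\varphi. \tag{7}$$

Since $\varphi=\varphi_1=0$ on $Z$, every smooth function $f(z)$ satisfies

$$df=Ff\,dt+\partial_\nu f\,d\mu, \tag{8}$$

where $\partial_\nu f$ is averaged over the jump at an atom. In particular, $\nu=\dot\sigma$ is the only coordinate that jumps, and

$$d\nu=(2H-\gamma\sigma\rho^{-3})\,dt+d\mu. \tag{9}$$

Thus, $\mu(I)=O(1)$. Also, on an interval of length $\tau$, the function $\nu$ is nondecreasing up to an error $O(\tau(|H|+\sup|\sigma|))$.

Put $\varphi_i=F^i\varphi$ and

$$b=\partial_\sigma\varphi_2=\sigma\rho^{-5}(9-15\sigma^2\rho^{-2}+6\gamma\varphi),\qquad b_i=F^ib .$$

By (5), the factor multiplying $\sigma$ in $b$ lies between $3$ and $10$. We record three algebraic facts.

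First, $[\partial_\nu,F]=\partial_\sigma$. Hence, $\partial_\nu\varphi_3=b$ and

$$\partial_\nu\varphi_4=2b_1-4m\,\partial_x\varphi_2-\partial_\sigma F\alpha .$$

When $\varphi=\varphi_1=0$, both $-4m\,\partial_x\varphi_2$ and $\partial_\sigma F\alpha$ equal $6m(\Delta_5+5\sigma^2\rho^{-7})$. Therefore,

$$d\varphi_3=\varphi_4\,dt+b\,d\mu,\qquad \partial_\nu\varphi_4=2b_1\ \text{ when }\varphi=\varphi_1=0. \tag{10}$$

Second, consider the ideals of analytic functions $\mathcal I_1=(\sigma,\nu,\zeta)$ and $\mathcal I_2=(\sigma^2,\sigma\nu,\nu^2,\zeta)$. Both are preserved by $F,\partial_x,\partial_m$, while $\partial_\sigma$ and $\partial_\nu$ map $\mathcal I_2$ into $\mathcal I_1$. For an interval $J\subset I$, let

$$D_J=\sup_{\operatorname{int}J}\,(|\sigma|+|\nu|+|\zeta|).$$

Every fixed element of $\mathcal I_1$ is $O(D_J)$ in $J$. This applies to $b_i$ and to $\partial_\nu\varphi_i$.

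Third, $F$ preserves the ring of polynomials in $z,x^{-1/2},\rho^{-1}$. By the Hilbert basis theorem, there is an absolute $n\ge5$ such that $\varphi_{n+1}$ is a combination of $\varphi_5,\dots,\varphi_n$ with coefficients in this ring. Hence,

$$|\varphi_{n+1}|\lesssim|\varphi_5|+\dots+|\varphi_n|. \tag{11}$$

On a coast, $\varphi$ thus solves a linear equation of order $n+1$ with bounded coefficients. Since $|I|\to0$, the Rolle theorem shows that it either vanishes identically on the coast or has at most $n$ zeros there.

### Step 2. Selection of Scales

We shall use twice the following statement. The extraction of a rapidly growing subsequence in its proof is a standard Ramsey-type argument; cf. Ref. 18.

**Proposition 3.1.** Let $E\subset\mathbb R$ be finite, with $\#E\to\infty$. Attach numbers $c_0(s),\dots,c_{n'}(s)$ to each $s\in E$, where $n'$ is fixed. Along a subsequence, there are a fixed index $k$, a fixed sign, a point $s\in E$, and points $s\pm\tau_1,\dots,s\pm\tau_N\in E$ such that $N\to\infty$, $0<\tau_i=o(\tau_{i+1})$ uniformly in $i$, and

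$$|c_i(s)|\tau^i=o(|c_k(s)|\tau^k),\qquad i\ne k,\quad \tau_1\le\tau\le\tau_N .$$

**Proof.** Fix an integer $L\ge2$. Divide the convex hull of $E$ into $2L+1$ equal parts, and keep a part containing the most points of $E$. One endpoint of the hull is separated from this part by at least $L$ times the length of the part. Record that endpoint, and repeat the procedure with the points kept. Choose $s$ in the last set. The number of recorded points tends to infinity, and their distances from $s$ decrease at least by the factor $L$ at each step. At least half of them lie on one side of $s$.

Two nonzero monomials $|c_i|\tau^i$ of different degrees have a ratio in $[1/L,L]$ only within an interval of the form $[\tau,L^2\tau]$. Remove these intervals. Each contains at most three recorded distances. What remains is a bounded number of intervals, on each of which one monomial dominates by the factor $L$. One of these intervals contains an unbounded number of the distances. Finally, let $L\to\infty$ sufficiently slowly. □

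### Step 3. Outward Thrust

**Proposition 3.2.** Let $J=[t_0,t_1]\subset I$. Assume that, on $J$,

$$\sigma>0,\qquad \sigma(t')\lesssim\sigma(t)\ \text{ for }t'\le t,\qquad D_J(t-t_0)^2=o(\sigma(t)).$$

Then, the interior of $J$ contains at most $13$ points of $\operatorname{supp}\mu$, and $J$ contains $O(1)$ gaps.

**Proof.** The second assertion follows from the first and from the bound on the zeros of $\varphi$ on a coast.

Suppose that there are $14$ such points. Take bump functions around them with disjoint supports in $\operatorname{int}J$. There is a nontrivial combination $\theta$ of these functions for which $(\delta r,\delta v,\delta p,\delta q)$ vanishes at $t_1$ and $\int_J\delta\sigma\,dt=0$, because these are $13$ linear conditions. A nonzero solution of the linear equation in (2) cannot vanish twice in the short interval $I$. Thus, Proposition 2.2 gives

$$\int\theta\,\delta\varphi\,d\mu\le0. \tag{12}$$

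Write $D=D_J$, $u=(x,m,\zeta)$, $\xi=\delta\sigma$, and $\Xi(t)=\int_{t_0}^t\xi$. The variations and $\Xi$ vanish at both ends of $J$. Linearizing (3) by means of (6) and (7), we obtain

$$d\,\delta u=(A\,\delta u+\lambda\xi)\,dt+O(|\delta\varphi|+|\delta\varphi_1|)\,d\mu, \tag{13}$$

$$d\dot\xi=\delta(F\nu)\,dt+(\theta+2\gamma\,\delta\varphi)\,d\mu. \tag{14}$$

Here, $A=\partial_u(Fu)$ and $\lambda=\partial_\sigma(Fu)$. The measure term of (13) occurs only in the components $H,j,y$. The $\varphi$ and $\varphi_1$ components of $\lambda$ are $0$ and $b$.

If $\xi\equiv0$, then (13) gives $\delta u\equiv0$, and (14) gives $\theta\,d\mu=0$, which is false. We may therefore normalize $\int_J\sigma\xi^2dt=1$. The Hardy and Cauchy–Schwarz inequalities give

$$D\int_J\Xi^2\le4D\int_J(t-t_0)^2\xi^2=o(1),\qquad |b\,\Xi|(t)\lesssim\sigma(t)^{1/2}\int_t^{t_1}\sigma^{1/2}|\xi|=o(D^{1/2}). \tag{15}$$

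Use the norm

$$|\delta u|_*=D^{1/2}(|\delta x|+|\delta m|)+D^{-1/2}|\delta\zeta| .$$

By the properties of $\mathcal I_1$ and $\mathcal I_2$, the operator $A$ is bounded in this norm, and $|\lambda|_*+|\dot\lambda|_*\lesssim D^{1/2}$. The function $e=\delta u-\lambda\Xi$ satisfies

$$de=\big(Ae+(A\lambda-\dot\lambda)\Xi\big)dt+O(|e_\varphi|+|e_{\varphi_1}|+|b\,\Xi|)\,d\mu .$$

Integrate first the components $e_\varphi,e_{\varphi_1}$, which have no measure term, and then the others. By (15), we get $\sup|e|_*\lesssim|J|\sup|e|_*+o(1)$. Consequently,

$$\sup|e|_*=o(1),\qquad \int_J|\delta u|_*^2\,dt=o(1),\qquad \delta\varphi=o(1). \tag{16}$$

Now multiply (14) by $\delta\varphi$ and integrate by parts twice. Since $\delta(F\nu)=\xi\,\partial_\sigma F\nu+O(|\delta u|_*)$, we find

$$\int\theta\,\delta\varphi\,d\mu=\int_Jb\xi^2dt+\int_J\xi\,h(\delta u)\,dt+o(1),$$

where

$$h(\delta u)=\partial_u\varphi_2\,\delta u-(\partial_\sigma F\nu)\,\delta\varphi .$$

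The linear form $h$ involves only $\delta x,\delta\alpha,\delta\varphi$, and its $x$ coefficient belongs to $\mathcal I_2$. Thus, $h$ and $\dot h$ have dual norm $O(D^{1/2})$. Two more integrations by parts, together with (15) and (16), give

$$\int_J\xi\,h(\delta u)\,dt=-\int_J\Xi\,(\dot h+hA)(\delta u)\,dt+\frac12\int_J\Xi^2\,\frac{d}{dt}h(\lambda)\,dt=o(1).$$

Since $\int_Jb\xi^2\ge3$, this contradicts (12). □

### Step 4. Inward Thrust

**Proposition 3.3.** Let $J=[t_0,t_1]\subset I$, $\kappa>0$, $t_*<t_0$, and $\ell=t_1-t_*=o(1)$. Assume that, in $J$,

$$-\sigma\asymp\kappa(t-t_*),\quad \nu=O(\kappa),\quad \varphi_2=o(\sigma^2),\quad \varphi_3=o(\kappa|\sigma|),\quad \ell D_J=o(\kappa).$$

Then, $J$ contains $O(1)$ gaps.

**Proof.** Write $D=D_J$ and put

$$\psi=\varphi_2/b,\qquad \chi=F\psi=(\varphi_3-b_1\psi)/b,\qquad V=b^3F\chi .$$

We have $b<0$ and $b_1=O(|\nu|+|\sigma|)=O(\kappa)$. Hence, $\psi=o(|\sigma|)$ and $\chi=o(\kappa)$. The Leibniz rule, applied to $\varphi_2=b\psi$, gives

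$$V=b^2(\varphi_4-b_2\psi-2b_1\chi),\qquad FV=b^2(\varphi_5-b_3\psi-3b_2\chi).$$

Moreover, $\partial_\nu\chi=1-\psi\,\partial_\sigma b/b=1+o(1)$. By (10), on $Z$ we have

$$\partial_\nu V=b^2\big(2b_1(1-\partial_\nu\chi)-\psi\,\partial_\nu b_2-2\chi\,\partial_\sigma b\big)=b^2o(\kappa).$$

These estimates persist along jumps, since $\chi$ and $b_1$ are affine in $\nu$. Thus, $\dot\psi=\chi$, and (8) yields

$$d\chi=Vb^{-3}dt+(1+o(1))\,d\mu, \tag{17}$$

$$dV=b^2\big[\big(\varphi_5+O(D)(|\psi|+|\chi|)\big)dt+o(\kappa)\,d\mu\big], \tag{18}$$

$$d\varphi_i=\varphi_{i+1}dt+O(D)\,d\mu,\qquad 5\le i\le n. \tag{19}$$

*Critical points.* Suppose that the assertion fails, and choose finitely many gaps in $J$, their number tending to infinity. At the ends of a gap, $\psi\ge0$. Somewhere inside it, $\varphi_2>0$, so $\psi<0$. Let $s_1<s_2<\cdots$ be minimum points of $\psi$ in the chosen gaps. Then,

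$$\psi(s_i)<0,\qquad \chi(s_i)=0,\qquad V(s_i)\le0. \tag{20}$$

Let $s_i'$ maximize $\psi$ on $[s_i,s_{i+1}]$. This is an interior point. It is not an atom, since $\chi$ jumps upward at atoms. If $V(s_i')$ were negative, (17) would make $\psi$ strictly convex near $s_i'$. Hence,

$$\psi(s_i')\ge0,\qquad \chi(s_i')=0,\qquad V(s_i')\ge0. \tag{21}$$

*Estimate of the thrust.* Consider a segment $K$ with distinct endpoints among the $s_i,s_i'$. Call it *good* if its left endpoint is some $s_i$, or if its right endpoint is some $s_i$ and $t-t_*$ varies on $K$ at most by the factor $2$. We claim that good segments satisfy

$$\mu(K)+\sup_K(|\psi|+|\chi|)\lesssim\kappa^{-1}|K|\sup_K|\varphi_5|. \tag{22}$$

Indeed, $\psi$ has a zero in $K$, and $\chi$ vanishes at both ends. By (17), the left-hand side of (22) is $O(\int_KV^+|b|^{-3}dt)$. Bound $V^+$ by integrating (18) from the distinguished endpoint $s_i$, where $V\le0$. In both cases, the integral of $|b|^{-3}$ between a point $t\in K$ and the other endpoint is $O(\kappa^{-1}b(t)^{-2})$. The Fubini theorem therefore gives

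$$\int_KV^+|b|^{-3}dt\lesssim\kappa^{-1}|K|\sup_K\big(|\varphi_5|+D|\psi|+D|\chi|\big)+o(1)\mu(K).$$

Since $D|K|=o(\kappa)$, all terms but the first can be absorbed. This proves (22).

*Polynomial approximation.* For $s\in\{s_i\}$, put

$$c_i=\varphi_{5+i}(s)/i!,\quad 0\le i\le n-5,\qquad M(\tau)=\max_i|c_i|\tau^i .$$

Let $K$ be a good segment of length $\tau$ with endpoint $s$, and let

$$S=\max_{5\le i\le n}\tau^{i-5}\sup_K|\varphi_i| .$$

By (22), $D\mu(K)=o(S)$. By (11), $\tau^{n-4}\varphi_{n+1}=o(S)$. Integrating (19) for $i=n,\dots,5$, we see that $\varphi_i$ differs from the derivative of order $i-5$ of $\sum_l c_l(t-s)^l$ by $o(\tau^{5-i}S)$. Hence, $S\lesssim M(\tau)$, and on $K$,

$$\varphi_5=\sum_ic_i(t-s)^i+o(M(\tau)),\qquad D(|\psi|+|\chi|)=o(M(\tau)). \tag{23}$$

Also, $M(\tau)>0$, because $\psi(s)\ne0$.

*Contradiction.* Apply Proposition 3.1 to $\{s_i\}$ with these coefficients. Choose consecutive points $s_i<s_{i+1}$ on the selected side of $s$, at distances in $[\tau_1,\tau_2]$. If that side is the left one, then $\tau_2=o(\tau_3)=o(s-t_*)$, so $t-t_*$ varies by less than the factor $2$ between these points and $s$.

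Let $L=[s_i',s_{i+1}]$ if $c_k(t-s)^k$ is positive on the selected side, and let $L=[s_i,s_i']$ otherwise. Let $K$ join $s$ to the far end of $L$, and put $\tau=|K|$. Then, $K$ is good, and

$$\mu(L)\lesssim\kappa^{-1}|L|\,M(\tau).$$

This follows from (22) if $L$ is good. If it is not, then $L=[s_i',s_{i+1}]$ lies to the right of $s$ and $|L|>(s_{i+1}-t_*)/2$. In that case, apply (22) to $[s_i,s_{i+1}]\subset K$, whose length is at most $2|L|$.

By (18) and (23), the increment of $V$ across $L$ is

$$\int_Lb^2c_k(t-s)^k\,dt+o\Big(M(\tau)\,|L|\sup_Lb^2\Big).$$

On the middle third of $L$, we have $|t-s|\ge\tau/3$ and $b^2\gtrsim\sup_Lb^2$. Thus, the integral dominates, and the increment has the strict sign of $c_k(t-s)^k$. By the choice of $L$, this contradicts (20) and (21). □

### Step 5. Counting, Including Horizontal Thrust

We *mark* the following points of $I$:

(i) one maximum point of $\varphi_2$ in each gap;

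(ii) every interior point of $Z$ that lies on the boundary of $\{\sigma\ne0\}$.

At a marked point, both one-sided limits satisfy

$$\varphi_2\ge0,\qquad \varphi_3=0,\qquad \varphi_4\le0. \tag{24}$$

For type (i), this holds because the maximum is positive and is attained inside the gap. Near a point $t$ of type (ii), we have $\varphi_2=\varphi_3=0$, and $b$ is Lipschitz with $b(t)=0$. By (10),

$$\Big|\int_t^{t+\tau}\varphi_4\Big|\lesssim\tau\,\mu((t,t+\tau)).$$

Letting $\tau\to0$ gives $\varphi_4(t^+)=0$, and likewise $\varphi_4(t^-)=0$.

Every closed segment joining two marked points contains a point of $Z$. Since $\varphi_2\le0$ there, it also contains a zero of $\varphi_2$.

**Proposition 3.4.** The number of marked points is $O(1)$.

**Proof.** Suppose not, and choose finite sets $E$ of marked points with $\#E\to\infty$. Where $\sigma\ne0$, all marked points are of type (i). Thus, it is enough to find a segment that contains an unbounded number of them and satisfies the hypotheses of Proposition 3.2 or 3.3.

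We may assume that $\sigma$ tends uniformly to a constant $\sigma_\infty$. If $\sigma_\infty\ne0$, let $J=[t_0,t_1]$ be the convex hull of $E$. For $\sigma_\infty>0$, Proposition 3.2 applies. For $\sigma_\infty<0$, Proposition 3.3 applies with $\kappa=1/|J|$ and $t_*=t_0-|J|$, since $\varphi_3=O(1)$ and $\varphi_2=O(|J|)$.

It remains to treat $\sigma_\infty=0$. Then, $x=1+o(1)$ and $b=(9+o(1))\sigma$. By (6), $\varphi_3-b\nu-3x^{-5/2}y$ belongs to the ideal $(\sigma^2,\varphi,\varphi_1)$. Consequently,

$$\begin{aligned}
\varphi_2&=(\tfrac92+o(1))\sigma^2-\alpha+O(|\varphi|),\\
\varphi_3&=(9+o(1))\sigma\nu+(3+o(1))y+O(\sigma^2+|\varphi|+|\varphi_1|),\\
\varphi_4&=(9+o(1))\nu^2+(12+o(1))H\sigma+(3+o(1))j\\
&\qquad+O(|\sigma\nu|+\sigma^2+|y|+|\alpha|+|\varphi|+|\varphi_1|).
\end{aligned}\tag{25}$$

Apply Proposition 3.1 to $E$ with

$$(c_0,\dots,c_4)=\big(\alpha,\ -3y,\ -\tfrac32j,\ -2Hm,\ -\tfrac12H^2\big).$$

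Time reversal preserves local minimality and replaces $c_i$ by $(-1)^ic_i$. We may therefore assume that the selected points are $0<\tau_1<\dots<\tau_N$, with base point $s=0$. Evaluate the $c_i$ at $0$, and put

$$P(t)=\sum c_it^i,\qquad Q(t)=P(t)+6H\int_0^t(t-t')\sigma(t')\,dt',\qquad M(t)=\max_i|c_i|t^i .$$

Since $\varphi_2=O(|I|)$, (25) gives $\alpha=o(1)$. Hence, $M=o(1)$.

*Expansions.* Let $[0,\tau]\subset I$ contain a point of $Z$. Write $M=M(\tau)$ and, with suprema over $[0,\tau]$,

$$S=\sup|\sigma|,\qquad R=M+S^2,\qquad Y=\sup(|\alpha|+\tau|y|+\tau^2|j|).$$

Note that $|H|\tau^2\lesssim\sqrt M$. Integration from the contact point gives $|\varphi|+|\varphi_1|\lesssim\tau(Y+R)$. Integrating successively the equations for $m,j,y,\alpha$, we obtain $m=m(0)+Ht+O(\tau S)$ and

$$3j=-P''+O(Y+R),\qquad 3y=-Q'+O(\tau(Y+R)),\qquad \alpha=Q+o(Y+R).$$

Hence, $Y\lesssim R$. Substitution in (25) gives, on $(0,\tau)$,

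$$\begin{aligned}
\varphi_2&=\tfrac92\sigma^2-Q+o(R),\\
\varphi_3&=(9+o(1))\sigma\nu-Q'+o(R/\tau),\\
\varphi_4&=(9+o(1))\nu^2+12H\sigma-P''+o(R/\tau^2).
\end{aligned}\tag{26}$$

Now let $\tau$ be marked. By (24) and (26),

$$\tau^2\nu^2\lesssim M+S\sqrt M+o(R)$$

at $0^+$ and at $\tau^-$. By (9), this holds throughout $(0,\tau)$. The same bound holds for $\sigma^2$ at a zero of $\varphi_2$, and therefore for $S^2$. Thus, $R\lesssim M$. For marked $\tau$, we have proved that, on $(0,\tau)$,

$$|\sigma|+\tau|\nu|\lesssim\sqrt{M(\tau)},\qquad Y\lesssim M(\tau),\qquad |\varphi|+|\varphi_1|\lesssim\tau M(\tau). \tag{27}$$

The dominant coefficient $c=c_k$ is nonzero. Otherwise, (27) would give $\sigma=\varphi=0$ on $[0,\tau_2]$, and $\tau_1$ would not be marked.

If $k\le3$, then $|H|\tau^2=o(\sqrt{M(\tau)})$ for $\tau_1\le\tau\le\tau_N$. At each $\tau=\tau_i$, (24), (26), and (27) give, for the left limits,

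$$\begin{aligned}
\tfrac92\sigma^2&\ge c\tau^k-o(M),\\
9\sigma\nu&=kc\tau^{k-1}+o(M/\tau),\\
9\nu^2&\le k(k-1)c\tau^{k-2}+o(M/\tau^2).
\end{aligned}\tag{28}$$

Also for $k\le3$, (27) and $M=o(1)$ imply

$$D_{[0,\tau_N]}=o\big(\sqrt{M(\tau_N)}/\tau_N^2\big). \tag{29}$$

The function $\sqrt{M(t)}/t^2$ is nonincreasing. Therefore, (29) yields the last hypothesis of Proposition 3.2 on any segment of $[0,\tau_N]$ where $\sigma(t)\gtrsim\sqrt{M(t)}$.

We examine the five values of $k$.

*Case $k=0$.* Take $\tau=\tau_N$. By (24) and (26), $\nu=o(\sqrt{|c|}/\tau)$ at $0^+$ and $\tau^-$. By (9), the same holds on $(0,\tau)$. Since $\varphi_2$ has a zero, we get $c>0$ and, on $(0,\tau)$,

$$\sigma=\pm(1+o(1))\sqrt{2c}/3,\qquad \varphi_2=o(c),\qquad \varphi_3=o(c/\tau).$$

For the plus sign, Proposition 3.2 applies to $[0,\tau]$. For the minus sign, Proposition 3.3 applies with $t_*=-\tau$ and $\kappa=\sqrt c/\tau$, by (29).

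*Case $k=1$.* The last line of (28) gives $\nu=o(\sqrt M/\tau)$. By (27), $\sigma\nu=o(M/\tau)=o(|c|)$. This contradicts the second line of (28).

*Case $k=2$.* By (28), $c>0$. Put $\kappa=\sqrt{2c}/3$. At each $\tau_i$,

$$\sigma\nu=(1+o(1))\kappa^2\tau_i,\qquad |\nu|\le(1+o(1))\kappa .$$

By (9), $\nu$ is nondecreasing on $[\tau_1,\tau_N]$ up to $o(\kappa)$. Hence, the last inequality holds throughout this interval. Since $\sigma(\tau_1)=O(\kappa\tau_1)$, we get $|\sigma(\tau_i)|\le(1+o(1))\kappa\tau_i$ for $i\ge2$. For each such $i$, it follows that

$$\sigma(\tau_i)=\pm(1+o(1))\kappa\tau_i,\qquad \nu(\tau_i^-)=\pm(1+o(1))\kappa,$$

with the same sign in both formulas.

One sign occurs for at least half of these points. Let $J$ be the convex hull of the points with that sign. By (9), $\nu=\pm(1+o(1))\kappa$ and $\sigma=\pm(1+o(1))\kappa t$ throughout $J$. For the plus sign, Proposition 3.2 applies. For the minus sign, use (26) with $\tau=t\in J$. Here, $R\lesssim\kappa^2t^2$, so $\varphi_2=o(\kappa^2t^2)$ and $\varphi_3=o(\kappa^2t)$. By (29), Proposition 3.3 applies with $t_*=0$.

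*Case $k=3$.* Again, $c>0$ by (28). Let $t\in[\tau_2,\tau_{N-1}]$, and let $\tau$ be the first point of $Z$ with $\tau\ge t$. Then, $\tau\le\tau_N$. By (27) at $\tau_1$,

$$\int_0^\tau\varphi_2=-\varphi_1(0)=o(c\tau^4).$$

On the other hand, (26) gives

$$\int_0^\tau\varphi_2=\tfrac92\int_0^\tau\sigma^2-\tfrac14c\tau^4+o(\tau R).$$

Thus, $S^2\gtrsim c\tau^3$. Using (27) at $\tau_1$ once more, we have

$$|\sigma(0)|+\tau|\nu(0^+)|+\tau^2(|H|+S)=o(S).$$

By (9), it follows that $-o(S/\tau)\le\nu\le\nu(\tau^-)+o(S/\tau)$ on $(0,\tau)$. Since $|\sigma|$ attains the value $S$, we must have $\nu(\tau^-)\ge(1-o(1))S/\tau$. There is no thrust on $[t,\tau)$, so

$$\nu(t^-)=\nu(\tau^-)+o(S/\tau)\gtrsim\sqrt{c\tau}\ge\sqrt{ct}.$$

Therefore, $\sigma$ increases on $[\tau_2,\tau_{N-1}]$. By (27) at $\tau_2$, we have $\sigma(t)\gtrsim\sqrt{ct^3}$ on $[\tau_3,\tau_{N-1}]$. Proposition 3.2 applies to this segment.

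*Case $k=4$.* Take $\tau=\tau_2$ and $\iota=\operatorname{sign}H$. By (27) at $\tau_1$, we have $|\sigma(0)|+\tau|\nu(0^+)|=o(|H|\tau^2)$. Define

$$X(s)=\frac1{|H|\tau^2}\int_{(0,s\tau)}(s\tau-t)\,d\mu(t),\qquad 0\le s\le1 .$$

This function is convex and nonnegative, with $X(0)=0$. By (9) and (27),

$$\sigma(s\tau)=|H|\tau^2\big(\iota s^2+X(s)+o(1)\big),\qquad \nu(\tau^-)=|H|\tau\big(2\iota+X'(1^-)+o(1)\big).$$

By (27), the numbers $X(1)$, $X'(1^-)$, and $\int_0^1X$ are bounded. Let them converge to $A,B,W$, with $\iota$ fixed. At $\tau$, (24) and (26) give in the limit

$$9(\iota+A)(2\iota+B)=6\iota W,\qquad 9(2\iota+B)^2+18+12\iota A\le0 .$$

The inequality forces $\iota=-1$ and $A\ge3/2$. The equality becomes

$$3(A-1)(2-B)=2W .$$

Convexity gives $B\ge A$ and $W\ge A^2/(2B)>0$. Hence, $B<2$, and

$$\tfrac98\le A^2/B\le2W\le3(A-1)(2-A)\le\tfrac34 .$$

This is impossible. All cases are excluded. □

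### Step 6. Conclusion

The sequence of normalized arcs was arbitrary. Hence, there are absolute constants $\varepsilon,C_0$ such that every normalized arc with $|I|\le\varepsilon$ has at most $C_0$ marked points. We also take $\varepsilon$ small enough that $b$ has the sign of $\sigma$ whenever $Z\neq\emptyset$.

Such an arc has at most $C_0$ gaps, so $Z$ has at most $C_0+1$ components. Cut $I$ at their endpoints and at the marked points of type (ii). This produces a bounded number of open intervals, each of one of three kinds.

If $\varphi<0$, the interval is a coast.

If $\varphi\equiv\sigma\equiv0$, then (6) gives successively $\alpha=0$, $y=0$, $j=0$, $mH=0$, and $H^2=0$. By (9), $\mu=0$. The interval is again a coast.

If $\varphi\equiv0$ and $\sigma\ne0$, then (10) gives

$$d\mu=a\,dt,\qquad a=-\varphi_4/b .$$

Thus, $(r,v,p,q)$ solves an analytic ordinary differential equation, and $a$ is analytic. Suppose that $a>0$ and $\sigma>0$ at some point. Take subarcs shrinking to that point and normalize them. They satisfy the hypotheses of Proposition 3.2, although the support of $\mu$ fills them. This is a contradiction. Hence, either $a\equiv0$ or $\sigma<0$, and the interval is a coast or a thrust arc.

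Summing over the $\lceil\omega T/\varepsilon\rceil$ pieces of Step 1 proves Theorem 2.1. □

## 4. Examples

**Example 4.1.** The linear growth in Theorem 2.1 cannot be improved, even for global minimizers. We use the familiar device of distributing one impulse over several revolutions (cf. Refs. 7, 8), and we verify optimality directly.

Let $\gamma=1$, and fix a noncircular Kepler ellipse $\Gamma$. For nearby orbits, the pericenter distance $r_p$ and the pericenter speed $v_p$ are smooth functions of the energy $E$ and of $L=|r\times v|$. Put $\mathcal V=v_p+\lambda r_p$, with $\lambda$ constant. If $e$ is the transversal unit vector in the orbital plane, then

$$\nabla_v\mathcal V=\mathcal V_E\,v+\mathcal V_L|r|\,e,$$

$$|\nabla_v\mathcal V|^2=\mathcal V_E^2(2E+2/|r|)+2\mathcal V_E\mathcal V_LL+\mathcal V_L^2|r|^2 .$$

On each orbit, the last expression is convex in $|r|$, so its maximum is attained at an apsis. At both apsides, $\nabla_v\mathcal V$ is parallel to $e$.

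A tangential impulse at the pericenter preserves $r_p$ and changes $v_p$ at unit rate. Hence, $\nabla_v\mathcal V=e$ there. A tangential impulse at the apocenter changes $r_p$ at a nonzero rate. We can therefore choose $\lambda$ so that $\nabla_v\mathcal V=0$ at the apocenter of $\Gamma$. Then, $|\nabla_v\mathcal V|\le1$ on all orbits whose values of $(E,L)$ are near those of $\Gamma$.

Fix a small $\delta>0$. The velocity gradients of $E$ and $L$ are bounded on these orbits, so every transfer from $\Gamma$ of cost at most $\delta$ stays among them. Its cost is therefore at least the increment of $\mathcal V$.

Now apply $k$ forward tangential impulses of size $\delta/k$ at consecutive pericenter passages. Both the cost and the increment of $\mathcal V$ equal $\delta$. This transfer is a global minimizer for its endpoints and duration. It has $k$ impulses, and $\omega T\asymp k$ as $k\to\infty$. We do not claim that it is the only minimizer.

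**Example 4.2.** Linearize (1) about the unit circular orbit, with $\gamma=1$. The radial and tangential displacements satisfy

$$d\dot X=(3X+2\dot Y)\,dt+dw_X,\qquad d\dot Y=-2\dot X\,dt+dw_Y .$$

The cost of a transfer is at least the increment of $\dot Y+2X$, with equality for every nonnegative tangential measure. Each such measure is thus a global minimizer for its endpoints. It may have infinitely many atoms, or it may be the Cantor measure.

Hence, hypothesis (H5) of Ref. 1 fails for some minimizers of the linearized problem. By Theorem 2.1, it holds for every local minimizer of the nonlinear problem, however close to the circular orbit.
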